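\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\He}{\mathcal{H}_\varepsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Th}{\operatorname{TH}}
\newcommand{\head}[1]{\par\medskip\noindent{\bfseries\itshape #1}}

\begin{document}

\begin{center}
{\Large\scshape A short proof of the oracle inequalities\\ in the single-index model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf R\'esum\'e.}
Nous donnons une preuve courte et \'el\'ementaire des in\'egalit\'es d'oracle, locale et globale, de Lepski et Serdyukova. L'estimateur et son seuil sont inchang\'es, la constante n'augmente pas et le terme r\'esiduel dispara\^it. Il suffit d'\'etudier un seul champ al\'eatoire sur deux demi-cercles. Le biais y est d\'ecrit par une fonction invariante par translation, et le bruit est major\'e au moyen de la longueur des deux arcs.
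\smallskip

\noindent{\bf Mots-cl\'es.} In\'egalit\'e d'oracle, Mod\`ele single-index, Estimation adaptative.
\bigskip

\noindent{\bf Abstract.}
We give a short elementary proof of the local and global oracle inequalities of Lepski and Serdyukova. The estimator and its threshold are unchanged, the constant does not increase, and the remainder term disappears. It is enough to study one random field on two half-circles. There the bias is described by a translation-invariant function, and the noise is bounded through the length of the two arcs. No entropy estimate or concentration theorem is used.
\bigskip

\head{Model and set-up.}
The data are
\[
Y_\eps(\dd t)=F(t)\,\dd t+\eps W(\dd t),\quad t\in\mathcal D\subset\RR^2,
\qquad F(t)=f(t^\top\theta^*).
\]
Here $W$ is a Brownian sheet and $\mathcal D$ is a bounded rectangle. The index $\theta^*\in\Sph^1$ is unknown. So is the link $f$, which lies in the set $\mathbb F_M$ of Borel functions bounded by $M$. With $\|\cdot\|_r$ the $L_r$ norm on $[-1/2,1/2]^2$, and $x$ a point of this square, the two risks are
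\[
\mathcal R^{(\eps)}_{r,x}(\widehat F,F)=\big(\EE|\widehat F(x)-F(x)|^r\big)^{1/r},\qquad
\mathcal R^{(\eps)}_{r}(\widehat F,F)=\EE\|\widehat F-F\|_r .
\]

\head{Objectives.}
Lepski and Serdyukova \cite[Theorem 1]{note} state that a data-driven choice of direction and bandwidth matches an oracle for both risks. Their proof is in \cite{LS13}. It uses three bias inequalities, a concentration inequality for a Gaussian field on a four-dimensional set of matrices, which rests on Dudley's entropy integral, and a separate study of the event on which the selection fails. The regression version \cite{LS14} also works with such a set of matrices.

Our aim is a simpler proof for the same estimator. We write all the statistics of the rule as values of one field $T(w,h)$, $w\in\RR^2$. Only comparisons involving $\theta^*$ matter, and they put $w$ on a half-circle or on its translate by $\theta^*$. This has two consequences. First, the mean of $T$ is close to a single function $G(w)$, which this translation leaves unchanged. Second, the noise is indexed by curves, and the maximum along a curve is at most the initial value plus the total variation. The resulting moment bound also pays for the failure event.

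From \cite{LS13} we keep the use of the maximal function to bound the bias, and the idea of testing the selected direction against $\theta^*$. The argument for the bandwidth is that of Lepski \cite{Lep90}. Bounding a Gaussian maximum by the length of a curve is the idea behind the Rice--Davies inequality, see \cite{Dav,AW}. We prove the variant that we need.

Section~\ref{s:oracle} states the theorem and Section~\ref{s:adapt} its consequences for adaptation. The whole proof of the theorem is in Sections~\ref{s:aux} and~\ref{s:main}.

\section{Oracle approach}\label{s:oracle}

As in \cite{LS13}, the kernel $\K$ is even, $Q$-Lipschitz and supported in $[-1/2,1/2]$, with $\int\K=1$. Put
\[
\kappa=\|\K\|_\infty,\qquad \ell=\ln(1/\eps),\qquad \sigma(h)=\kappa^2\eps\sqrt{\ell/h}.
\]
Then $1\le\|\K\|_1\le\|\K\|_2\le\kappa\le Q/2$. The standing assumption of \cite{note} on the noise level reads
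\begin{equation}\label{e:eps}
\ell\ge1,\qquad 2M\|\K\|_1\le\kappa\sqrt\ell .
\end{equation}

\head{Oracle bandwidth.}
Let $\K_\delta=\delta^{-1}\K(\cdot/\delta)$ and
\begin{gather*}
\Delta(h,z)=\sup_{0<\delta\le h}|\K_\delta*f(z)-f(z)|,\\
\Delta^*(h,y)=\max\Big\{\Delta(h,y),\ \sup_{a>0}\frac1{2a}\int_{y-a}^{y+a}\Delta(h,z)\,\dd z\Big\},\\
h^*(y)=\sup\big\{h\in[\eps^2,1]:\ \sqrt h\,\Delta^*(h,y)\le\kappa\eps\sqrt\ell\,\big\}.
\end{gather*}
The last set contains $\eps^2$ by \eqref{e:eps}. Bandwidths of this kind go back to \cite{LMS}.

\head{Selection rule.}
For $1\le|w|\le2$ and $0<h\le1$ put $w_\perp=(-w_2,w_1)^\top$ and
\[
k_{w,h}(t)=\frac1{h|w|^2}\,\K\Big(\frac{w^\top t}{h|w|^2}\Big)\K\Big(\frac{w_\perp^\top t}{|w|^2}\Big),
\qquad T(w,h)=\int k_{w,h}(t-x)\,Y_\eps(\dd t).
\]
Note that $T(-w,h)=T(w,h)$. For $\theta,\nu\in\Sph^1$, the estimators of \cite{note} are
\[
\widehat F_{(\theta,h)}(x)=T(\theta,h),\qquad
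\widehat F_{(\theta,h)(\nu,h)}(x)=
\begin{cases}T(\nu+\theta,h),&\nu^\top\theta\ge0,\\ T(\nu-\theta,h),&\nu^\top\theta<0.\end{cases}
\]
Indeed, $|w|^2=2(1+|\nu^\top\theta|)$ for these choices of $w=\nu\pm\theta$. So the matrices that define the estimators in \cite{note} all have rows $w^\top/(h|w|^2)$ and $w_\perp^\top/|w|^2$.

Fix $r>0$. The grid is $\He=\{1,\frac12,\frac14,\dots\}\cap[\eps^2,1]$, and the threshold of \cite{LS13} is
\[
\Th(h)=2A\sigma(h),\qquad A=\Lambda+\sqrt{4r+2}+1,\qquad\Lambda=8\sqrt{\ln(1+2Q\kappa)}+50 .
\]
Call $(\theta,h)\in\Sph^1\times\He$ \emph{admissible} if
\begin{equation}\label{e:test1}
\big|\widehat F_{(\theta,\eta)(\nu,\eta)}(x)-\widehat F_{(\nu,\eta)}(x)\big|\le\Th(\eta)
\quad\text{for all }\nu\in\Sph^1,\ \eta\in\He,\ \eta\le h .
\end{equation}
Let $\widehat\theta$ be the direction of an admissible pair with the largest possible $h$, or $(1,0)^\top$ if no pair is admissible. Let $\widehat h$ be the largest $h\in\He$ such that
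\begin{equation}\label{e:test2}
|T(\widehat\theta,h)-T(\widehat\theta,\eta)|\le\Th(\eta)\quad\text{for all }\eta\in\He,\ \eta\le h .
\end{equation}
The estimator is $\widehat F(x)=T(\widehat\theta,\widehat h)$.

Two conventions belong to this definition. We use the version of $T$ that is continuous in $(x,w)$, which exists because $\K$ is Lipschitz, and any measurable choice of $\widehat\theta$. Also, $\mathcal D$ must contain the supports of the kernels, as the computations in \cite{note,LS13} presuppose. The square $[-2,2]^2$ always does. The square $[-1,1]^2$ named there does if $\K$ is supported in $[-1/6,1/6]$.

\begin{theorem}[Local and global oracle inequalities]\label{t:main}
Let $r>0$, and set
\[
q=\max(r,1),\qquad B=1+2\sqrt{q+8+\ln Q},\qquad C_r=8A+7B .
\]
Under \eqref{e:eps}, for all $(f,\theta^*)\in\mathbb F_M\times\Sph^1$ and $x\in[-1/2,1/2]^2$,
\[
\mathcal R^{(\eps)}_{r,x}(\widehat F,F)\le C_r\,\sigma\big(h^*(x^\top\theta^*)\big),\qquad
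\mathcal R^{(\eps)}_{r}(\widehat F,F)\le C_r\,\big\|\sigma\big(h^*(\,\cdot^\top\theta^*)\big)\big\|_r .
\]
\end{theorem}

This implies Theorem 1 of \cite{note} with its original constants. The bounds there carry an extra term $C_{r,2}\,\sigma(1)$, and in place of $C_r$ they have
\[
C_{r,1}=8A+\mathfrak c_r\big[(2+\sqrt2)\Lambda+2\big]+1,\qquad
\mathfrak c_r=\big(\EE(1+|\varsigma|)^r\big)^{1/r},\quad\varsigma\sim\mathcal N(0,1),
\]
see \cite[Section 4.1]{LS13}. Now $B\le\sqrt q\,(7+2\sqrt{\ln Q})\le\sqrt q\,\Lambda/4$. Moreover $\mathfrak c_r\ge\sqrt{q/e}$, trivially for $r\le1$ and by Stirling's formula for $r\ge1$. Hence $7B\le3\mathfrak c_r\Lambda$ and $C_r\le C_{r,1}$.

The only property of $A$ used in the proof is $A\ge B$. It holds because $B\le2\sqrt r+7+2\sqrt{\ln Q}$.

\section{Adaptive estimation}\label{s:adapt}

For completeness we also derive the rates of \cite{note}. These deductions are standard and we claim no novelty for them. Let $m_\beta$ be the largest integer below $\beta$, with $m_\beta<\beta$. Assume that $r\ge1$ and that, for some $\mathbf b>0$, $\int u^j\K(u)\,\dd u=0$ for $1\le j\le m_{\mathbf b}$. Write $\mu=\eps\sqrt\ell$.

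\begin{definition}
The Nikol'skii class $\mathbb N_p(\beta,L)$ consists of the $f\in C^{m_\beta}(\RR)$ such that $\|f^{(j)}\|_p\le L$ for $1\le j\le m_\beta$ and $\|f^{(m_\beta)}(\cdot+t)-f^{(m_\beta)}\|_p\le L|t|^{\beta-m_\beta}$ for all $t$, the norms being taken on $\RR$. The H\"older class is $\mathbb H(\beta,L)=\mathbb N_\infty(\beta,L)\cap\mathbb F_L$.
\end{definition}

\head{Pointwise adaptive estimation.}
Put $\psi_\beta=(L\mu^{2\beta})^{1/(2\beta+1)}$.

\begin{theorem}\label{t:holder}
If $\beta\le\mathbf b$, $f\in\mathbb H(\beta,L)$ and \eqref{e:eps} holds with $M=L$, then
\[
\mathcal R^{(\eps)}_{r,x}(\widehat F,F)\le C_r\kappa^2\max(\psi_\beta,\mu).
\]
Conversely, let $\beta,L>0$ and $d\ge2$, and let $\eps$ be small enough. In the $d$-dimensional model, every estimator has pointwise risk at least $c\psi_\beta$ for some $(f,\theta^*)\in\mathbb H(\beta,L)\times\Sph^{d-1}$, where $c>0$ depends only on $\beta$ and $\mathcal D$.
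\end{theorem}

This rate was first attained in \cite{GL08}, by a different rule. The lower bound is due to \cite{LS13}; see \cite{Ser} for several indices.

\head{Adaptive estimation under the $L_r$ losses.}
Put $s=(2\beta+1)p$ and $\gamma=\beta-1/p$.

\begin{theorem}\label{t:nik}
Let $1<p<\infty$, $1/p<\beta\le\mathbf b$ and $f\in\mathbb N_p(\beta,L)\cap\mathbb F_M$. Under \eqref{e:eps}, $\mathcal R^{(\eps)}_r(\widehat F,F)\le c\,(\varphi+\mu)$, where $c$ depends only on $\beta,p,r,Q,\K$ and
\[
\varphi=\begin{cases}\psi_\beta,&s>r,\\ \psi_\beta\,\ell^{1/r},&s=r,\\
L^{\frac{1/2-1/r}{\gamma+1/2}}\mu^{\frac{\gamma+1/r}{\gamma+1/2}},&s<r.\end{cases}
\]
\end{theorem}

\section{Proofs}

\subsection{Auxiliary results}\label{s:aux}

Fix $x$, and write $y=x^\top\theta^*$, $h^*=h^*(y)$ and $\overline T(w,h)=\EE T(w,h)$. The two half-circles are
\[
S=\{\nu\in\Sph^1:\nu^\top\theta^*\ge0\}\quad\text{and}\quad S+\theta^* .
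\]
Their union $\Gamma$ lies in $\{1\le|w|\le2\}$. Define $G(w)=\int\K(v)F(x+vw_\perp)\,\dd v$. Since $F$ is constant in the direction $\theta^*_\perp$,
\begin{equation}\label{e:G}
G(w+\theta^*)=G(w),\qquad G(\theta^*)=F(x).
\end{equation}

\begin{lemma}\label{l:bias}
For $w\in\Gamma$ and $0<h\le1$ we have $|\overline T(w,h)-F(x)|\le\sigma(\eps^2)$. If $h<h^*/2$, then $|\overline T(w,h)-G(w)|\le\sigma(h)$.
\end{lemma}

\begin{proof}
Put $a=w^\top\theta^*$ and $b=w_\perp^\top\theta^*$. The substitution $t=x+huw+vw_\perp$ gives
\[
\overline T(w,h)=\iint\K(u)\K(v)f(y+vb+hau)\,\dd u\,\dd v .
\]
So $|\overline T(w,h)-F(x)|\le2M\|\K\|_1^2\le\kappa^2\sqrt\ell=\sigma(\eps^2)$ by \eqref{e:eps}. Next, $G(w)$ is the same integral with $a=0$. Since $|a|\le2$ and $\K$ is even,
\[
|\overline T(w,h)-G(w)|\le\kappa\int_{-1/2}^{1/2}\Delta(2h,y+vb)\,\dd v\le\kappa\Delta^*(2h,y).
\]
If $2h<h^*$, this is at most $\sigma(h)$, by the definition of $h^*$ and the monotonicity of $\Delta^*(\cdot,y)$.
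\end{proof}

\begin{lemma}\label{l:curve}
Let $\xi$ be a continuous centred Gaussian process on $[0,1]$ with $\EE\xi(t)^2\le1$ and $\EE(\xi(t)-\xi(t'))^2\le\mathcal L^2(t-t')^2$. Then $\EE\max_te^{\xi(t)^2/4}\le\sqrt2\,(1+\mathcal L)$.
\end{lemma}

\begin{proof}
Let $\Phi(z)=e^{z^2/4}$, so that $\EE\Phi(\varsigma)=\EE\,\varsigma\Phi'(\varsigma)=\sqrt2$ for $\varsigma\sim\mathcal N(0,1)$. If $U,V$ are centred Gaussian variables and $\EE U^2\le1$, H\"older's inequality gives $\EE|U^jV|\le(\EE V^2)^{1/2}\,\EE|\varsigma|^{j+1}$. The power series of $\Phi'$ is odd with nonnegative coefficients, so summing over $j$ yields $\EE|\Phi'(U)V|\le\sqrt2\,(\EE V^2)^{1/2}$. Take $V=\xi(t)-\xi(t')$ and integrate as $U$ runs over the segment from $\xi(t')$ to $\xi(t)$:
\[
\EE|\Phi(\xi(t))-\Phi(\xi(t'))|\le\sqrt2\,\mathcal L\,|t-t'| .
\]
The maximum of $\Phi(\xi)$ over a finite grid is at most its first value plus the sum of its absolute increments. Its mean is therefore at most $\sqrt2+\sqrt2\mathcal L$. Refine the grid and use monotone convergence.
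\end{proof}

\begin{lemma}\label{l:noise}
Let $\zeta=1+\max_{h\in\He}\max_{w\in\Gamma}|T(w,h)-\overline T(w,h)|/\sigma(h)$. Then
\[
\EE\,\zeta^q\,1_{\{\zeta>B\}}\le(B\eps)^q .
\]
\end{lemma}

\begin{proof}
Put $\xi_h(w)=\kappa^{-2}\sqrt h\int k_{w,h}(t-x)W(\dd t)$. Its variance is $\kappa^{-4}\|\K\|_2^4|w|^{-2}\le1$, and $\sqrt\ell\,(\zeta-1)=\max_{h,w}|\xi_h(w)|$.

With $\omega=w/|w|^2$ we have $h\,k_{w,h}(t)=|\omega|^2\K(\omega^\top t/h)\K(\omega_\perp^\top t)$. The support of this function has area at most $4h$ and lies in $\{|t|\le\sqrt2\}$. For $w,w'\in\Gamma$ we have $|\omega|,|\omega'|\le1$ and $|\omega-\omega'|=|w-w'|/(|w||w'|)\le|w-w'|$. Changing one factor at a time,
\[
h\,|k_{w,h}-k_{w',h}|\le\big(2\kappa^2+\sqrt2\kappa Q/h+\sqrt2\kappa Q\big)|w-w'|\le4\kappa^2Qh^{-1}|w-w'| .
\]
The difference vanishes outside a set of area $8h$. So $\xi_h(w)-\xi_h(w')$ has standard deviation at most $12Qh^{-1}|w-w'|$. Apply Lemma~\ref{l:curve} to each half-circle and each $h$, with $\mathcal L=12\pi Q/h$. Since $\sum_{\He}h^{-1}\le2\eps^{-2}$ and $\ell\ge1$,
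\[
\EE\,e^{\ell(\zeta-1)^2/4}\le\sum_{h\in\He}2\sqrt2\,(1+12\pi Q/h)\le e^6Q\eps^{-2}\le\eps^{-8-\ln Q}.
\]
Finally, $(B-1)^2/4=q+8+\ln Q$, so $z^qe^{-\ell(z-1)^2/4}$ decreases for $z\ge B$. Therefore
\[
\zeta^q1_{\{\zeta>B\}}\le B^q\eps^{q+8+\ln Q}\,e^{\ell(\zeta-1)^2/4},
\]
and it remains to take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{s:main}

For $\nu\in\Sph^1$, let $\bar\nu=\nu$ if $\nu\in S$ and $\bar\nu=-\nu$ otherwise. Since $T$ is even in $w$,
\begin{equation}\label{e:sym}
\widehat F_{(\nu,h)}(x)=T(\bar\nu,h),\qquad
\widehat F_{(\theta^*,h)(\nu,h)}(x)=\widehat F_{(\nu,h)(\theta^*,h)}(x)=T(\bar\nu+\theta^*,h).
\end{equation}
Let $\vartheta\in S$ be the vector $\bar\nu$ for $\nu=\widehat\theta$, so that $\widehat F(x)=T(\vartheta,\widehat h)$. As $\widehat h\ge\eps^2$, the first part of Lemma~\ref{l:bias} shows that always
\begin{equation}\label{e:crude}
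|\widehat F(x)-F(x)|\le\zeta\,\sigma(\eps^2).
\end{equation}

$1^0$. Let $h_0$ be the power of $2$ with $h^*/4\le h_0<h^*/2$. We claim that
\begin{equation}\label{e:good}
|\widehat F(x)-F(x)|\le(4A+3B)\,\sigma(h_0)\quad\text{on }\{\zeta\le B\}.
\end{equation}
If $h_0<\eps^2$, this follows from \eqref{e:crude}. Otherwise $h_0\in\He$, and on $\{\zeta\le B\}$ Lemma~\ref{l:bias} gives
\begin{equation}\label{e:key}
|T(w,\eta)-G(w)|\le B\sigma(\eta)\le\tfrac12\Th(\eta)\quad\text{for all }w\in\Gamma,\ \eta\in\He,\ \eta\le h_0 .
\end{equation}
By \eqref{e:sym}, \eqref{e:key} and $G(\bar\nu+\theta^*)=G(\bar\nu)$, the pair $(\theta^*,h_0)$ is admissible. Hence $\widehat\theta$ passes \eqref{e:test1} at $\eta=h_0$, in particular against $\nu=\theta^*$. By \eqref{e:key} with $w=\vartheta$, the bandwidth $h_0$ passes \eqref{e:test2}, so $\widehat h\ge h_0$. Thus
\[
|T(\vartheta+\theta^*,h_0)-T(\theta^*,h_0)|\le2A\sigma(h_0),\qquad
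|\widehat F(x)-T(\vartheta,h_0)|\le2A\sigma(h_0).
\]
Replace the three values of $T$ by those of $G$, at a cost of $B\sigma(h_0)$ each. By \eqref{e:G} we obtain
\[
|G(\vartheta)-F(x)|\le(2A+2B)\sigma(h_0),\qquad|\widehat F(x)-G(\vartheta)|\le(2A+B)\sigma(h_0).
\]
Adding these proves \eqref{e:good}.

$2^0$. Since $\sigma(h_0)\le2\sigma(h^*)$, the bounds \eqref{e:crude} and \eqref{e:good} combine to
\[
|\widehat F(x)-F(x)|\le(8A+6B)\,\sigma(h^*)+\sigma(\eps^2)\,\zeta\,1_{\{\zeta>B\}} .
\]
By Lemma~\ref{l:noise}, the last term has $L_q(\mathbb P)$ norm at most $B\eps\sigma(\eps^2)=B\sigma(1)\le B\sigma(h^*)$. Hence $\mathcal R^{(\eps)}_{q,x}(\widehat F,F)\le C_r\sigma(h^*)$, which gives the local inequality because $r\le q$.

The global inequality follows from $\EE\|\widehat F-F\|_r\le\|\mathcal R^{(\eps)}_{q,\cdot}(\widehat F,F)\|_r$. For $r\ge1$ this is Jensen's inequality with Fubini's theorem. For $r<1$ it is the concavity of $\|\cdot\|_r$ on nonnegative functions. \qed

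\subsection{Proofs of Theorems \ref{t:holder} and \ref{t:nik}}

Below, $c$ denotes constants that do not depend on $\eps$, $L$ or $F$.

\head{Upper bounds.}
By Theorem~\ref{t:main} it suffices to bound $V(z)=\mu/\sqrt{h^*(z)}$. The definition of $h^*$ shows that $V\le\mu/\eps$ and that
\begin{equation}\label{e:V}
V(z)>u\ge\mu\quad\Longrightarrow\quad\Delta^*(\mu^2/u^2,z)>\kappa u .
\end{equation}
Let $\rho(z,t)$ be $f(z+t)$ minus the Taylor polynomial of $f$ of degree $m_\beta$ at $z$. For $f\in\mathbb N_p(\beta,L)$, $p\le\infty$, the integral form of the remainder gives $\|\rho(\cdot,t)\|_p\le L|t|^\beta$. By the moment conditions, $D_\delta=\K_\delta*f-f$ equals $\int\K(u)\rho(\cdot,\delta u)\,\dd u$, so $\|D_\delta\|_p\le\kappa L\delta^\beta$.

For $p=\infty$ we get $\Delta^*(h,\cdot)\le\kappa Lh^\beta$. Then \eqref{e:V} yields $V\le\max(\mu,\psi_\beta)$, which is the upper bound in Theorem~\ref{t:holder}.

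Let $p<\infty$. Since $\Delta(h,z)\le\kappa\int_{|t|\le h/2}|\rho(z,t)/t|\,\dd t$, Minkowski's inequality gives $\|\Delta(h,\cdot)\|_p\le cLh^\beta$. The Hardy--Littlewood maximal operator is bounded on $L_p(\RR)$ for $p>1$ \cite{WZ}, so $\Delta^*$ obeys the same bound. By \eqref{e:V} and Markov's inequality, $\{V>u\}$ has measure at most $c(\psi_\beta/u)^s$ for $u\ge\mu$.

Next, $D_\delta-D_{\delta/2}=\K_{\delta/2}*D_\delta-\K_\delta*D_{\delta/2}$ is bounded by $cL\delta^\gamma$, by H\"older's inequality. Sum over $\delta,\delta/2,\dots$ and use the continuity of $f$. This gives $\Delta^*(h,\cdot)\le cLh^\gamma$, and hence $V\le\max(\mu,c\psi_\gamma)$.

For $x$ uniform on the square, $x^\top\theta^*$ has density at most $\sqrt2$. With $u_0=\max(\mu,\psi_\beta)$ and $u_1=\max(u_0,\sup V)$, we conclude that
\[
\|V(\,\cdot^\top\theta^*)\|_r^r\le u_0^r+c\,\psi_\beta^s\int_{u_0}^{u_1}u^{r-s-1}\,\dd u .
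\]
The last term is at most $cu_0^r$ if $s>r$, at most $c\psi_\beta^r\ell$ if $s=r$, and at most $c\psi_\beta^s\psi_\gamma^{r-s}=c\varphi^r$ if $s<r$. In each case $u_0\le\max(\mu,\varphi)$, and Theorem~\ref{t:nik} follows. \qed

\head{Lower bound.}
We use the second moment method with rotated ridges, as in \cite{LS13,Ser}. Fix $g\in\mathbb H(\beta,1)$ supported in $[-1,1]$ with $g(0)>0$. For $h\le1$ and $1\le i\le N=\lceil h^{-1/2}\rceil$ put
\[
\theta_i=\big(\cos\tfrac iN,\sin\tfrac iN,0,\dots,0\big)^\top,\qquad F_i(t)=Lh^\beta g\big(\theta_i^\top(t-x)/h\big).
\]
The links of these functions belong to $\mathbb H(\beta,L)$. Their supports lie in slabs of width $2h$, at mutual angles between $1/N$ and $1$. So in $L_2(\mathcal D)$, for some $c_0=c_0(\mathcal D)$,
\[
\langle F_i,F_i\rangle\le c_0L^2h^{2\beta+1},\qquad\langle F_i,F_j\rangle\le c_0L^2h^{2\beta+2}N\quad(i\ne j).
\]
Choose $h$ by $c_0L^2h^{2\beta+1}=\mu^2/(4\beta+2)$. Then $N=\eps^{-1/(2\beta+1)+o(1)}$, and all the $F_i(x)$ equal $\tau=c\psi_\beta$. Let $\Pi$ be the average of the $N$ likelihood ratios of $F_i$ against $F=0$. As $\eps\to0$,
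\[
\EE_0\Pi^2=N^{-2}\sum_{i,j}e^{\langle F_i,F_j\rangle/\eps^2}\le N^{-1}\eps^{-1/(4\beta+2)}+e^{\ell hN}\longrightarrow1 .
\]
Since $\EE_0\Pi=1$, it follows that $\EE_0\min(1,\Pi)\ge1/2$ for small $\eps$. Every estimator $\widetilde F$ then satisfies
\[
\EE_0|\widetilde F(x)|+\EE_0\Pi\,|\widetilde F(x)-\tau|\ge\tau\,\EE_0\min(1,\Pi)\ge\tau/2 .
\]
Its risk is therefore at least $\tau/4$ at one of $0,F_1,\dots,F_N$. \qed

\end{document}
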